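\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\anc}[1]{\mathcal{A}(#1)}
\newcommand{\des}[1]{\mathcal{D}(#1)}
\newcommand{\Ldec}{L_{\mathrm{dec}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Proof of the Kashyap--Lessard Stability Margins\\
for Decentralized Linear Quadratic Regulators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kashyap and Lessard proved that the optimal continuous-time linear quadratic
regulator (LQR) over a directed acyclic graph retains the classical LQR
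stability margins, provided the input matrix and the input cost are
block-diagonal and each node's input is perturbed by its own stable linear
time-invariant system. Their proof uses the structured singular value and the
structured small gain theorem. In this note, we give a short direct proof. An
unstable mode of the perturbed loop would be nonzero at some first node of the
graph, and the Riccati equation of that one node rules it out. The argument
needs no loop transformation, structured singular value, or small gain theorem.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

In many networked systems, information travels in only one direction. A vehicle
in a platoon, for instance, may receive data from the vehicles ahead of it and
none from those behind. When the dynamics and the communication follow the same
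directed acyclic graph (DAG), the optimal state-feedback controller can be
computed by solving one Riccati equation per node \cite{shah2013,swigart}.

Such a controller must also tolerate actuators that differ from their models.
Centralized LQR does so within known gain and phase margins
\cite{kalman,lehtomaki,safonov}, but these can be lost once the controller
contains a state estimator \cite{doyle}. The decentralized regulator contains
state predictors, so one might expect it to lose them too. Kashyap and Lessard
\cite[Thm.~6]{kl} showed that it keeps them, node by node, when the input matrix
$B$ and the input cost $R$ are block-diagonal.

Theirs is the only proof we know of. It computes the nominal closed-loop map,
shifts the loop using the inverse of the perturbation, bounds a structured
singular value by the norms of diagonal blocks, bounds those norms by inverting
a Kalman inequality for each node, and applies the structured small gain
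theorem.

In this note, we prove the same theorem by testing a single Riccati equation on
a single vector. Besides the formulas that define the controller, the proof uses
only linear algebra and the Poisson integral formula. For constant gain and
phase perturbations, the Poisson formula is not needed either.

The ingredients have earlier sources. Exploiting triangularity to isolate the
input of one node is the central idea of \cite{kl}; we apply it to a null vector
instead of a structured singular value. The realization of the controller is
due to Shah and Parrilo \cite{shah2011,shah2013}. Using the Riccati solution as
a Lyapunov function for a perturbed loop is classical \cite{anderson,safonov},
as is evaluating a Lyapunov equation on an eigenvector \cite[Ch.~3]{zdg}.

Sections~\ref{sec:lqr} and~\ref{sec:dec} describe the classical and
decentralized regulators. Section~\ref{sec:main} contains the proof,
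Section~\ref{sec:disc} examines its hypotheses, and Section~\ref{sec:conc}
concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Classical LQR control}\label{sec:lqr}

For the plant $\dot x=Ax+Bu$ and the cost
$\int_0^\infty(x^\tp Qx+u^\tp Ru)\,\mathrm{d}t$, with $Q\succeq0$ and
$R\succ0$, the optimal controller is as follows \cite[Ch.~14]{zdg}.

\begin{prop}\label{prop:lqr}
If $(A,B)$ is stabilizable and $(Q,A)$ is detectable, then
$A^\tp X+XA+Q-XBR^{-1}B^\tp X=0$ has a unique solution $X\succeq0$. With
$F:=-R^{-1}B^\tp X$, the matrix $\Phi:=A+BF$ is Hurwitz and $u=Fx$ is optimal.
\end{prop}

We need one consequence of the Riccati equation. It is the standard Lyapunov
calculation behind the classical margins, written for an exponential signal.

\begin{lem}\label{lem:ric}
In the setting of Proposition~\ref{prop:lqr}, suppose the complex vectors
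$\xi,w$ satisfy $s\xi=\Phi\xi+Bw$ with $\re s\ge0$. Then $y:=F\xi$ satisfies
$y^*Ry+2\re(y^*Rw)\le0$.
\end{lem}

\begin{proof}
We have $XB=-F^\tp R$, so the Riccati equation reads
$\Phi^\tp X+X\Phi=-Q-F^\tp RF$. Hence
\[
0\le 2(\re s)\,\xi^*X\xi
=2\re\bigl(\xi^*X(\Phi\xi+Bw)\bigr)
=-\xi^*Q\xi-y^*Ry-2\re(y^*Rw),
\]
and $\xi^*Q\xi\ge0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Decentralized LQR control}\label{sec:dec}

We work in the setting of \cite{kl}. Fix a DAG on the nodes $1,\dots,N$,
numbered so that every edge goes from a smaller index to a larger one. Node $i$
has state $x_i$ and input $u_i$.

\begin{defn}
Write $\anc{i}$ for the ancestors of node $i$ and $\des{i}$ for its descendants,
both including $i$. A subscript $\des{i}$ on a matrix selects the block rows and
columns in $\des{i}$. For a vector $y$ whose blocks are indexed by nodes,
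$[y]_k$ is the block of node $k$.
\end{defn}

The blocks $A_{ik}$ and $B_{ik}$ vanish unless $k\in\anc{i}$, so $A$ and $B$ are
block-lower triangular. The input $u_i$ may depend causally on the states $x_k$
with $k\in\anc{i}$. The objective is the $\mathcal{H}_2$ version of the
quadratic cost, with independent disturbances at the nodes. The solution is due
to \cite{shah2013,swigart}. We state it in the realization of
\cite[Thm.~3]{shah2013}; see also \cite{shah2011}.

\begin{prop}\label{prop:dec}
Let $Q\succeq0$ and $R\succ0$, let each $(A_{ii},B_{ii})$ be stabilizable, and
let $(Q,A)$ be detectable. Then Proposition~\ref{prop:lqr} applies to each
quadruple $(A_{\des{i}},B_{\des{i}},Q_{\des{i}},R_{\des{i}})$,\footnote{A
block-diagonal gain stabilizes $(A_{\des{i}},B_{\des{i}})$. For detectability,
an eigenvector of $A_{\des{i}}$ in $\ker Q_{\des{i}}$, padded with zeros, is an
eigenvector of $A$ in $\ker Q$.}
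giving a gain $F_i$ and a Hurwitz matrix
$\Phi_i:=A_{\des{i}}+B_{\des{i}}F_i$. The optimal decentralized controller is
described by vectors $\xi_i$, with blocks indexed by $\des{i}$, that satisfy
\begin{subequations}\label{eq:ctrl}
\begin{gather}
x_i=\sum_{k\in\anc{i}}[\xi_k]_i,
\qquad
u_i=\sum_{k\in\anc{i}}[F_k\xi_k]_i,\label{eq:sums}\\
[\dot\xi_i]_\ell=[\Phi_i\xi_i]_\ell
\qquad\text{for }\ell\in\des{i}\setminus\{i\}.\label{eq:pred}
\end{gather}
\end{subequations}
\end{prop}

The controller's state $\eta$ consists of the predictions $[\xi_i]_\ell$ with
$\ell\ne i$. The remaining block $[\xi_i]_i$ is computed from the measurement
$x_i$ by the first equation in \eqref{eq:sums}. Thus $z:=(x,\eta)$ and
$(\xi_1,\dots,\xi_N)$ are related by an invertible linear map.

Now break the loop at the plant input, so that the controller commands $u$ while
the plant receives $v$:
\begin{equation}\label{eq:plant}
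\dot x=Ax+Bv.
\end{equation}
We abbreviate \eqref{eq:ctrl}--\eqref{eq:plant} as $\dot z=A_Lz+B_Lv$ and
$u=C_Lz$. The loop gain is $\Ldec(s):=C_L(sI-A_L)^{-1}B_L$. Closing the loop
through a linear time-invariant (LTI) perturbation $\Delta$, with external
inputs $d_1$ and $d_2$, gives
\begin{equation}\label{eq:loop}
v=\Delta u+d_1,\qquad u=\Ldec v+d_2.
\end{equation}

\begin{defn}\label{def:stable}
A transfer matrix is \emph{stable} if it is analytic for $\re s>0$, and bounded
and continuous for $\re s\ge0$. The interconnection \eqref{eq:loop} is
\emph{well-posed} if $(I-\Ldec\Delta)^{-1}$ exists and is bounded for large
$|s|$ with $\re s\ge0$. It is \emph{internally stable} if the map
$(d_1,d_2)\mapsto(u,v)$ is stable.
\end{defn}

For rational systems these are the usual notions. We also allow irrational
transfer matrices and complex constants such as phase shifts. Every stable $G$
satisfies the Poisson formula \cite[Ch.~I]{garnett},
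\begin{equation}\label{eq:poisson}
G(s)=\int_{\R}\frac{\re s}{\pi\,|s-j\omega|^2}\,G(j\omega)\,\mathrm{d}\omega
\qquad\text{for }\re s>0,
\end{equation}
in which the weight is positive and has integral $1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Results}\label{sec:main}

The controller involves $N$ Riccati equations, but any one mode of the perturbed
loop can be excluded using just one of them. At the first node where the mode is
nonzero, each sum in \eqref{eq:sums} reduces to a single term, and
Lemma~\ref{lem:ric} applies.

\begin{thm}[Kashyap and Lessard {\cite[Thm.~6]{kl}}]\label{thm:main}
In the setting of Proposition~\ref{prop:dec}, let $B=\diag\{B_{ii}\}$ and
$R=\diag\{R_i\}$. Let $\Delta=\diag\{\Delta_i\}$ be a stable LTI perturbation
such that, for every node $i$,
\begin{equation}\label{eq:margin}
\Delta_i(j\omega)^*R_i+R_i\Delta_i(j\omega)\succ R_i
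\qquad\text{for all }\omega\in\R.
\end{equation}
Then the interconnection \eqref{eq:loop} is well-posed and internally stable.
\end{thm}

\begin{rem}
Stability of $\Delta$ is left implicit in \cite{kl}. The small gain theorem used
there requires $G:=R^{1/2}(I-\Delta^{-1})R^{-1/2}$ to be stable with
$\|G\|_\infty<1$, and then $\Delta=R^{-1/2}(I-G)^{-1}R^{1/2}$ is stable by the
Neumann series. Proposition~\ref{prop:nec} below shows that the assumption
cannot be dropped.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Averaging \eqref{eq:margin} with the weight in \eqref{eq:poisson} gives
\begin{equation}\label{eq:rhp}
\Delta_i(s)^*R_i+R_i\Delta_i(s)\succ R_i\qquad\text{whenever }\re s\ge0.
\end{equation}
We claim that $M(s):=sI-A_L-B_L\Delta(s)C_L$ is invertible for every such $s$.

Suppose instead that $M(s)z=0$ with $z\ne0$, and set $u:=C_Lz$ and
$v:=\Delta(s)u$. Then \eqref{eq:ctrl} and \eqref{eq:plant} hold with
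differentiation replaced by multiplication by $s$. Let $i$ be the smallest index
with $\xi_i\ne0$, and put $y:=F_i\xi_i$. By \eqref{eq:sums},
\[
x_k=0\ \text{ for }k<i,\qquad x_i=[\xi_i]_i,\qquad u_i=[y]_i.
\]
Since $A$ is block-lower triangular and $i$ is the first node of $\des{i}$, row
$i$ of \eqref{eq:plant} becomes
\[
s[\xi_i]_i=A_{ii}x_i+B_{ii}v_i=[\Phi_i\xi_i]_i+B_{ii}(v_i-u_i).
\]
The other blocks of $s\xi_i$ are given by \eqref{eq:pred}. Because $B$ is
block-diagonal, these equations combine into
\begin{equation}\label{eq:local}
s\xi_i=\Phi_i\xi_i+B_{\des{i}}w,
\end{equation}
where $[w]_i:=v_i-u_i=(\Delta_i(s)-I)u_i$ and all other blocks of $w$ are zero.
Apply Lemma~\ref{lem:ric} to \eqref{eq:local}. Because $R$ is block-diagonal,
\begin{align*}
0&\ge y^*R_{\des{i}}y+2\re(y^*R_{\des{i}}w)\\
&\ge u_i^*R_iu_i+2\re\bigl(u_i^*R_i(\Delta_i(s)-I)u_i\bigr)
=u_i^*\bigl(\Delta_i(s)^*R_i+R_i\Delta_i(s)-R_i\bigr)u_i.
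\end{align*}
By \eqref{eq:rhp}, $u_i=0$, and so $w=0$. Now \eqref{eq:local} makes $s$ an
eigenvalue of the Hurwitz matrix $\Phi_i$. This contradiction proves the claim.

Since $\Delta$ is bounded, $M(s)^{-1}$ and $\Ldec(s)\Delta(s)$ tend to zero as
$|s|\to\infty$ with $\re s\ge0$. Hence $M^{-1}$ is stable and the loop is
well-posed. Solving \eqref{eq:loop} gives $u=C_LM^{-1}B_L(d_1+\Delta d_2)+d_2$
and $v=\Delta u+d_1$, in which every factor is stable.
\end{proof}

The proof also excludes hidden unstable modes. If $\Delta$ has a
finite-dimensional realization with state matrix $A_\Delta$, a Schur complement
shows that the plant, controller, and perturbation together have the closed-loop
characteristic polynomial
\begin{equation}\label{eq:char}
\det(sI-A_\Delta)\,\det M(s).
\end{equation}
So the closed-loop state matrix is Hurwitz whenever $A_\Delta$ is.

For $\Delta_i=\kappa_ie^{j\phi_i}I$ with $\kappa_i$ and $\phi_i$ real, condition
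\eqref{eq:margin} says that $2\kappa_i\cos\phi_i>1$. This recovers the margins
of \cite[Cor.~9]{kl}.

\begin{cor}\label{cor:main}
In the setting of Proposition~\ref{prop:dec} with $B$ and $R$ block-diagonal,
the loop remains stable when each input $u_i$ is subjected, independently of the
others, to either a gain $\kappa_i>\frac12$ or a phase shift
$|\phi_i|<60^\circ$.
\end{cor}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{sec:disc}

Nothing in this section is needed for the proof. We check that no generality has
been lost relative to \cite{kl}, and we illustrate where the assumptions on $B$
and $R$ enter.

\paragraph{The loop gain.}
In \cite[Prop.~5]{kl}, the controller is specified through its nominal closed
loop. To compare the two descriptions, pad all vectors with zeros, so that
\eqref{eq:sums} reads $x=\sum_k\xi_k$ and $u=\sum_kF_k\xi_k$. The sparsity of
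$A$ and $B$ gives $Ax+Bu=\sum_k\Phi_k\xi_k$. With $v=u+d$, the plant equation is
therefore $\sum_k(\dot\xi_k-\Phi_k\xi_k)=Bd$. By \eqref{eq:pred}, only the term
$k=i$ contributes to row $i$. For block-diagonal $B$, this yields
\[
\dot\xi_i=\Phi_i\xi_i+B_{\des{i}}e_i[d]_i,
\]
where $e_i$ inserts a vector into the block of node $i$. The resulting map
$d\mapsto u$ is the map $H_{\mathrm{dec}}$ of \cite[\S4]{kl}. Since
$H_{\mathrm{dec}}=(I-\Ldec)^{-1}-I$, the loop gains agree.

\paragraph{The class of perturbations.}
Theorem~\ref{thm:main} does not require \eqref{eq:margin} to hold uniformly in
$\omega$. For example, it covers $\Delta(s)=(\frac12+\frac1{s+1})I$, for which
$\|I-\Delta^{-1}\|_\infty=1$.

Continuity on the imaginary axis serves to give \eqref{eq:margin} a meaning at
every frequency. It can be omitted if $\Delta\in\mathcal{H}_\infty$ and the left
side of \eqref{eq:margin} is at least $R_i+\varepsilon I$ almost everywhere, for
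some $\varepsilon>0$. Formula \eqref{eq:poisson} remains valid in
$\mathcal{H}_\infty$ \cite{garnett}, so the values of $\Delta$ lie in a compact
set $\mathcal{K}$ of block-diagonal matrices that satisfy the inequality in
\eqref{eq:rhp}. Our null vector argument shows that $sI-A_L-B_LDC_L$ is
invertible for all $\re s\ge0$ and $D\in\mathcal{K}$. The inverse is continuous
in $(s,D)$ and tends to zero uniformly as $|s|\to\infty$. It is therefore
bounded, and the closed-loop maps lie in $\mathcal{H}_\infty$.

Stability of $\Delta$, on the other hand, is essential. This follows from a
standard homotopy argument of the kind used in \cite{lehtomaki}.

\begin{prop}\label{prop:nec}
Let the plant and controller be as in Theorem~\ref{thm:main}. Let
$\Delta=\diag\{\Delta_i\}$ be proper and rational, have no poles on the
imaginary axis, and satisfy \eqref{eq:margin}. If \eqref{eq:loop} is internally
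stable, then $\Delta$ is stable.
\end{prop}

\begin{proof}
Take a minimal realization $(A_\Delta,B_\Delta,C_\Delta,D_\Delta)$ of $\Delta$.
For $0\le\tau\le1$, the perturbation $(1-\tau)I+\tau\Delta$ satisfies
\eqref{eq:margin} and has the realization
$(A_\Delta,B_\Delta,\tau C_\Delta,(1-\tau)I+\tau D_\Delta)$. Let $p_\tau$ be the
corresponding polynomial \eqref{eq:char}. It is monic of fixed degree and
depends continuously on $\tau$. The null vector argument uses \eqref{eq:rhp}
only at the point $s$ being tested, so $p_\tau$ has no imaginary roots. Thus
$p_0$ and $p_1$ have equally many roots with $\re s>0$.

The proof of Theorem~\ref{thm:main} with $\Delta=I$ shows that $A_L+B_LC_L$ is
Hurwitz, so $(A_L,B_L,C_L)$ is stabilizable and detectable. For stabilizable and
detectable realizations, internal stability is equivalent to the closed-loop
state matrix being Hurwitz \cite[Ch.~5]{zdg}. Hence $p_1$ has no roots with
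$\re s\ge0$, and neither does $p_0=\det(sI-A_\Delta)\det(sI-A_L-B_LC_L)$. So
$A_\Delta$ is Hurwitz.
\end{proof}

\paragraph{Coupled inputs.}
Kashyap and Lessard study the graph $1\to2$ with
\[
A=\begin{bmatrix}1&0\\1&1\end{bmatrix},\quad
B=\begin{bmatrix}1&0\\\beta&1\end{bmatrix},\quad
Q=\begin{bmatrix}3&1\\1&3\end{bmatrix},\quad
R=\begin{bmatrix}100&\rho\\\rho&100\end{bmatrix},\quad
\Delta=\begin{bmatrix}\kappa&0\\0&1\end{bmatrix},
\]
where $\kappa$ is real. They find numerically that the gain margin can shrink
when one of $\beta$ and $\rho$ is made nonzero \cite[\S5]{kl}. Our proof
identifies the term responsible. For $i=1$, equation \eqref{eq:local} now holds
with $w=(\kappa-1)u_1\,(1,-\beta)^\tp$. Writing $y=(u_1,y_2)^\tp$,
Lemma~\ref{lem:ric} gives
\[
y^*Ry+2(\kappa-1)\Bigl((100-\rho\beta)|u_1|^2
+(\rho-100\beta)\re(\bar y_2u_1)\Bigr)\le0.
\]
When $\beta=\rho=0$, this implies $(2\kappa-1)|u_1|^2\le0$, which is the source
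of the margin $\kappa>\frac12$. When exactly one of them is nonzero, a cross
term of indefinite sign appears between $u_1$ and $y_2$, node~1's prediction of
the input at node~2.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conc}

We gave a direct proof of the Kashyap--Lessard margins for decentralized LQR
over a DAG, with block-diagonal $B$ and $R$ and stable block-diagonal LTI
perturbations. At the first node where it is nonzero, a closed-loop mode obeys
the equations of a centralized regulator with one perturbed input block. The
Riccati equation of that regulator then shows that the mode must decay.

\end{document}
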